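\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\ket}[1]{\lvert #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Unbounded Quantum Gain in Graph Private Information Retrieval with Multi-Edge Messages or Privacy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much quantum answers can increase the capacity of private information retrieval (PIR) on graphs. Existing schemes are based on super-dense coding and gain at most a factor of $2$. We show that the gain is unbounded once a message may occupy several edges. For infinitely many $K$, we place $K$ messages on a bipartite graph so that the quantum capacity is at least $\frac12K^{\gamma}$ times the classical capacity, where $\gamma>0$ is a small constant. Capacities are defined with vanishing error. Every bit is stored at exactly two servers, the queries are classical, privacy against each server is perfect, and no entanglement is shared. The classical converse covers all one-round schemes, linear or not. We prove the same separation on forests with one edge per message, when each server has a prescribed privacy set that contains almost all messages. Finally, we show that some such extension of the basic model is necessary: with one edge per message and full privacy, the gain is at most $24$ on every simple graph, whatever entanglement the servers share.
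\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. The capacity is the largest number of desired bits that can be obtained per downloaded bit. It is known when every server stores every message \cite{sunjafar}. Later work limits the replication, either by storing pieces of each message at different servers \cite{attia}, or by placing the data on the edges of a graph whose vertices are the servers \cite{raviv,sadeh}. A recent variant gives each server its own set of indices that must be hidden from it \cite{privacysets}.

When the answers are quantum, the benchmark for the improvement in rate is the super-dense coding factor of $2$. Under full replication, entangled servers reach rate $1$ \cite{songhayashi}, which is less than twice the classical capacity. The $N$-sum box \cite{nsumbox} turns several classical schemes of rate $R$ into quantum schemes of rate $\min\{1,2R\}$. Nomeir and Ulukus \cite{forests} used it on graphs. They achieved rate $3/N$ on forests with at least two trees, all nontrivial, and showed that the gain on three disjoint edges is exactly $2$. Larger gains are known for other tasks, such as a specially designed zero-error computation \cite[App.~A]{yaojafar}. Quantum queries have also been used to reduce the total communication of one-bit PIR \cite{kdw}. Neither result concerns the capacity for long messages.

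In this paper, we ask whether $2$ is the limit for graph-based storage. We show that no constant is a limit in either of two settings: full privacy with messages that are split over several edges, and forests with one edge per message and prescribed privacy sets. In both settings the gain in vanishing-error capacity can be polynomial in $K$, and the servers need no entanglement. In contrast, with one edge per message and full privacy, as in \cite{forests}, we bound the gain by an absolute constant.

The gain comes from a non-Shannon information inequality that constrains classical answers but not quantum ones. Kaced \cite{kaced} showed that the polymatroid dual of the inequality in \cite{mmrv} fails for Shannon entropy. Sun \cite{sun} and Fanizza \cite{fanizza} showed that such failures yield quantum states that violate conditioned classical inequalities. Our servers send phase states of the kind used in \cite[Sec.~4]{fanizza}. We pass from an entropy vector to a side-information problem in the spirit of \cite{rouayheb,bkl}, and we amplify the gap by lexicographic products, as Blasiak, Kleinberg and Lubetzky \cite{bkl} did to separate linear from nonlinear index codes. The remaining obstacle is specific to PIR. The user has no side information to begin with, and may download whichever side information is most convenient. We design the storage so that the intended side information can be obtained cheaply and privately, while privacy makes the rest too expensive.

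Section~\ref{sec:model} gives the model and two known tools, and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} builds the quantum scheme, and Section~\ref{sec:example} illustrates its queries. Section~\ref{sec:converse} proves the classical converse. Sections~\ref{sec:forest} and~\ref{sec:bounded} treat forests and the constant upper bound, respectively.

\textit{Notations:} We write $[n]=\{1,\ldots,n\}$ and $W_B=(W_j)_{j\in B}$. Logarithms are in base $2$. We denote by $\Delta(X|Y)$ the total variation distance between the laws of $(X,Y)$ and $(X',Y)$, where $X'$ is uniform on the alphabet of $X$ and independent of $Y$.

\section{Problem Formulation}\label{sec:model}

The servers are the vertices of a simple graph $G$. Each edge carries a \emph{block} of $\ell$ bits, which is stored at its two endpoints. The blocks are independent and uniform. The edges are partitioned into $K$ classes of equal size, and the blocks of class $\theta$ form the message $W_\theta$, of length $L$. The messages are \emph{single-edge} if every class is one edge.

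To retrieve $W_\theta$, the user sends a classical query $Q_s$ to each server $s$, in one round. We write $Q$ for all queries together with the randomness of the user. It is independent of the messages. Server $s$ has a privacy set $\mathcal P_s\subseteq[K]$, which includes every message of which it stores a block \cite{privacysets}. We require that
\begin{align}\label{eq:privacy}
\text{$Q_s$ has the same law for all $\theta\in\mathcal P_s$.}
\end{align}
The usual requirement, which we call \emph{full privacy}, is $\mathcal P_s=[K]$ for all $s$.

In a \emph{classical} scheme, the answer $A_s$ is a bit string determined by $Q_s$, the storage of $s$, and possibly randomness common to the servers. In a \emph{quantum} scheme, the servers may share any state that is independent of the messages and queries. Server $s$ applies to its share a channel determined by its query and storage, and sends the output $A_s$. The user has no prior entanglement with the servers, and decodes by a measurement that depends on $\theta$ and $Q$.

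In both cases the size of $A_s$, in bits or qubits, is determined by $Q_s$. Let $D_s^{[\theta]}$ be its expectation. By \eqref{eq:privacy}, it takes a common value $D_s$ for all $\theta\in\mathcal P_s$. The rate is
\begin{align}
R=\frac LD,\qquad D=\frac1K\sum_{\theta}\sum_sD_s^{[\theta]}.
\end{align}
The capacities $C_{\rm C}$ and $C_{\rm Q}$ are the largest limiting rates of sequences of classical and quantum schemes, respectively, in which $\ell\to\infty$ and the error probability tends to zero for every $\theta$. Unlike \cite{forests}, we do not require zero error or one qudit per server.

We use two known results on random variables with finite alphabets.

\begin{theorem}[Makarychev et al.\ \cite{mmrv}]\label{thm:mmrv}
Any $X_1,\ldots,X_5$ satisfy
\begin{align}
I(X_1;X_2)\le{}& I(X_1;X_2|X_4)+I(X_1;X_2|X_3)\nonumber\\
&+I(X_3;X_4)+I(X_1;X_2|X_5)\nonumber\\
&+I(X_1;X_5|X_2)+I(X_2;X_5|X_1).\label{eq:mmrv}
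\end{align}
\end{theorem}

By averaging, \eqref{eq:mmrv} remains true when every term is conditioned on a further classical variable.

\begin{theorem}[Privacy amplification \cite{bbcm,ck}]\label{thm:pa}
Let $(X^M,Y^M)$ consist of $M$ independent copies of $(X,Y)$, and let $0<\lambda<H(X|Y)$. There are functions $g_M$ with values in $\F_2^{\lfloor\lambda M\rfloor}$ such that $\Delta(g_M(X^M)|Y^M)\to0$ as $M\to\infty$.
\end{theorem}

\section{Main Results}\label{sec:main}

Throughout, $\gamma=3\times10^{-5}$.

\begin{theorem}\label{thm:main}
For infinitely many $K$, there is a simple bipartite graph, with its edges partitioned into $K$ messages, such that under full privacy
\begin{align}\label{eq:gain}
C_{\rm Q}\ge\tfrac12K^{\gamma}\,C_{\rm C}.
\end{align}
The quantum scheme uses no shared entanglement.
\end{theorem}

We give the scheme in Section~\ref{sec:scheme} and the classical converse in Section~\ref{sec:converse}.

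\begin{theorem}\label{thm:forest}
For infinitely many $K$, the forest of $\sqrt K$ stars with $\sqrt K$ leaves each, with single-edge messages, admits privacy sets for which \eqref{eq:gain} holds. Every center has privacy set $[K]$, and every leaf has a privacy set of size at least $K-\sqrt K$. The quantum scheme again uses no shared entanglement.
\end{theorem}

\begin{theorem}\label{thm:bounded}
For every simple graph with single-edge messages and full privacy, $C_{\rm Q}\le24\,C_{\rm C}$.
\end{theorem}

These two theorems are proved in Sections~\ref{sec:forest} and~\ref{sec:bounded}.

\begin{corollary}[\bf Comparison with the $N$-sum box]
Consider any scheme in which, as in \cite{nsumbox,forests}, the servers compute classical inputs to $N$-sum boxes and the user decodes from the outputs. On the systems of Theorems~\ref{thm:main} and~\ref{thm:forest}, its rate is at most $4K^{-\gamma}C_{\rm Q}$.
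\end{corollary}

\begin{proof}
A box takes two input symbols per transmitted qudit, and its output is a function of its inputs. Sending the inputs directly gives a classical scheme with twice the download. Hence the rate is at most $2C_{\rm C}$, and \eqref{eq:gain} applies.
\end{proof}

\begin{remark}
Downloading every block gives $C_{\rm C}\ge1/K$, and the Holevo bound gives $C_{\rm Q}\le1$. Thus, the gain never exceeds $K$, and Theorem~\ref{thm:main} shows that the largest gain with multi-edge messages is polynomial in $K$. We have not optimized $\gamma$. The systems are very large: Theorem~\ref{thm:main} uses $2^{O(K^{1/3}\log K)}$ servers, and Theorem~\ref{thm:forest} uses $K+\sqrt K$.
\end{remark}

\begin{remark}
We do not determine whether the constant in Theorem~\ref{thm:bounded} can be lowered to $2$, or whether \eqref{eq:gain} can be attained with zero error.
\end{remark}

\section{Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

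We first study a single server. A \emph{pattern} is a finite set $V$ of positions, together with a set $T_v\subseteq V$ containing $v$ for each $v\in V$. Put $S_v=T_v\setminus\{v\}$. The server holds one block per position. A user who wants block $v$ knows the blocks outside $T_v$, and the blocks in $S_v$ act as interference.

A pattern has a \emph{$b$-code}, for an integer $b$, if for every $\ell$ there are maps $f_v:\F_2^{b\ell}\to\F_2^\ell$ such that, for uniform $U$,
\begin{align}\label{eq:code}
\delta_\ell=\max_{v\in V}\Delta\big(f_v(U)\,\big|\,f_{S_v}(U)\big)\to0
\quad\text{as }\ell\to\infty.
\end{align}
A pattern is \emph{$\kappa$-limited} if
\begin{align}\label{eq:limited}
\sum_{v\in V}I(W_v;A|W_{V\setminus T_v})\le\kappa\,I(W_V;A)
\end{align}
for all independent variables $W_v$ and every classical variable $A$ jointly distributed with them, all on finite alphabets. In that case a classical answer that serves every $v$ needs about $|V|\ell/\kappa$ bits or more. The next lemma shows that, given a $b$-code, $b\ell$ qubits suffice.

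\begin{lemma}\label{lem:phase}
Given a $b$-code and blocks $w_j\in\F_2^\ell$, let
\begin{align}\label{eq:state}
\ket{\phi(w)}=2^{-b\ell/2}\sum_{u\in\F_2^{b\ell}}(-1)^{\sum_{j\in V}f_j(u)\cdot w_j}\ket u.
\end{align}
For every $v$ and $w$, a user who holds $\ket{\phi(w)}$ and knows $w_{V\setminus T_v}$ recovers $w_v$ with probability at least $1-2\delta_\ell$.
\end{lemma}

\begin{proof}
The user removes the phases of the known blocks and measures $y=f_{S_v}(u)$. The outcome has the law of $f_{S_v}(U)$, and the blocks in $S_v$ now contribute only a global sign. The state becomes
\begin{align}
\sum_{z\in\F_2^\ell}\sqrt{p(z|y)}\,(-1)^{z\cdot w_v}\ket{e_{z,y}},
\end{align}
where $p(\cdot|y)$ is the conditional law of $f_v(U)$, and $\ket{e_{z,y}}$ is the uniform superposition of all $u$ with $f_v(u)=z$ and $f_{S_v}(u)=y$. The vectors with $p(z|y)>0$ are orthonormal and do not depend on $w$. The user maps $\ket{e_{z,y}}$ to $\ket z$, applies the Hadamard transform, and measures. The amplitude of the outcome $w_v$ is
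\begin{align}
\sum_z\sqrt{2^{-\ell}p(z|y)}\ge\sum_z\min\{2^{-\ell},p(z|y)\}=1-\delta(y),
\end{align}
where $\delta(y)$ is the distance of $p(\cdot|y)$ from uniform. The success probability given $y$ is therefore at least $1-2\delta(y)$, and $\mathbb E\,\delta(y)\le\delta_\ell$.
\end{proof}

\subsection{A Pattern that Separates Bits from Qubits}

We need a pattern with $|V|/\kappa>b$. We use two elementary facts. Replacing $Y$ by a function of $Y$ does not increase $\Delta(X|Y)$. Changing the law of $(X,Y)$ by $\delta$ in total variation changes $\Delta(X|Y)$ by at most $2\delta$.

\begin{lemma}\label{lem:base}
There is an $11$-limited pattern that has a $3000$-code and $n_0$ positions, where $33067\le n_0\le33123$.
\end{lemma}

\begin{proof}
For a function $r$ on the subsets of $[5]$ with $r(\emptyset)=0$, write unions by juxtaposition and put
\begin{align}
r(i{:}j|B)&=r(iB)+r(jB)-r(ijB)-r(B),\\
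\Phi(r)&=r(1{:}2|35)+r(1{:}2|45)+r(3{:}4|125)\nonumber\\
&\quad+r(1{:}2|34)+r(1{:}5|34)+r(2{:}5|34)\nonumber\\
&\quad-r(1{:}2|345).\label{eq:Phi}
\end{align}
This is the dual of \eqref{eq:mmrv} considered in \cite{kaced}. Expanding it gives $\Phi(r)=\sum_{B\in\mathcal B^+}r(B)-\sum_{B\in\mathcal B^-}r(B)$, with the two lists of eleven sets
\begin{align*}
\mathcal B^+&:\ 135,235,145,245,134,134,234,234,345,345,345,\\
\mathcal B^-&:\ 35,45,34,34,34,125,1234,1345,1345,2345,2345.
\end{align*}
Telescope $r([5])-r(B)$ for each $B\in\mathcal B^+$, and $r(B)$ for each $B\in\mathcal B^-$, by adding one element at a time in increasing order. This produces $22+33=55$ pairs $(a_t,B_t)$ with $a_t\notin B_t$ such that, for every $r$,
\begin{align}\label{eq:telescope}
\sum_{t=1}^{55}\big(r(a_tB_t)-r(B_t)\big)=11\,r([5])-\Phi(r).
\end{align}

\emph{A distribution with $\Phi<0$:} We use a variant of the example in \cite{kaced}. Let $Z_1,Z_2,Z_5$ be independent uniform bits. If $Z_1\oplus Z_2\oplus Z_5=0$, set $(Z_3,Z_4)=(0,0)$. Otherwise, set
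\begin{align}
(Z_3,Z_4)=\begin{cases}(1+Z_5,\,0),&Z_1=0,\\(0,\,1+Z_5),&Z_1=1,\end{cases}
\end{align}
with integer addition. Let $\eta(B)=H(Z_B)$, so that $\eta([5])=3$.

A nonzero value of $(Z_3,Z_4)$ determines all five variables. Given the value $(0,0)$, the bits $Z_1,Z_2,Z_5$ are pairwise independent. Hence the three terms of \eqref{eq:Phi} conditioned on $34$ vanish. Also $\eta(3{:}4|125)=0$. Given $Z_5$ and $(Z_3,Z_4)=(0,0)$, the uniform bit $Z_1$ determines $Z_2$, so $\eta(1{:}2|345)=\frac12$. Given $Z_5$, exactly one value of $(Z_1,Z_2)$ makes $Z_3$ nonzero, and the uniform law on the other three values has mutual information $\log3-\frac43$. The same is true for $Z_4$. Thus,
\begin{align}
\Phi(\eta)=2\cdot\tfrac34\big(\log3-\tfrac43\big)-\tfrac12=-\tfrac12\log\tfrac{32}{27}.
\end{align}
By \eqref{eq:telescope}, the numbers $\eta_t=H(Z_{a_t}|Z_{B_t})$ satisfy $33.122<\sum_t\eta_t<33.123$.

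\emph{The pattern:} Take disjoint sets $V_t$ of sizes $\max\{\lceil1000\eta_t\rceil-1,0\}$, and let $V$ be their union. Since $1000\eta_t-1\le|V_t|\le1000\eta_t$, the size $n_0=|V|$ is in the stated range. For $B\subseteq[5]$, let $V(B)$ be the union of the $V_t$ with $a_t\in B$. Define
\begin{align}
T_v=V_t\cup V(B_t),\qquad v\in V_t.
\end{align}

\emph{The code:} Read $U\in\F_2^{3000\ell}$ as $M=1000\ell$ independent copies of $(Z_1,Z_2,Z_5)$. These determine $Z_1^M,\ldots,Z_5^M$. If $V_t\neq\emptyset$, then $|V_t|/1000<\eta_t$. Theorem~\ref{thm:pa} gives a function $g_t(Z_{a_t}^M)$ of $|V_t|\ell$ bits with $\Delta(g_t|Z_{B_t}^M)\to0$. Cut $g_t$ into pieces $f_v(U)$, $v\in V_t$, of $\ell$ bits each. For $v\in V_t$, the tuple $f_{S_v}(U)$ consists of the other pieces of $g_t$ and of functions of $Z_{B_t}^M$. Hence $\Delta(f_v(U)|f_{S_v}(U))\le2\Delta(g_t|Z_{B_t}^M)\to0$.

\emph{The classical bound:} Let $W_V$ and $A$ be as in \eqref{eq:limited}. For $J\subseteq V$, put $\rho(J)=I(W_J;A|W_{V\setminus J})$. For disjoint $J$ and $J'$, the chain rule gives
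\begin{align}\label{eq:increment}
\rho(J\cup J')-\rho(J')=I(W_J;A|W_{V\setminus(J\cup J')}),
\end{align}
so $\rho$ is monotone. Put $X_i=W_{V(\{i\})}$ and $r(B)=\rho(V(B))$. By independence,
\begin{align}
r(B)=\sum_{i\in B}H(X_i)-H(X_{[5]}|A)+H(X_{[5]\setminus B}|A).
\end{align}
It follows that $r(i{:}j|B)=I(X_i;X_j|A,X_{[5]\setminus ijB})$. Therefore $\Phi(r)\ge0$, since this is \eqref{eq:mmrv} conditioned on $A$. This is the step that requires $A$ to be classical.

All $v\in V_t$ have the same set $T_v$. Independence of the blocks, \eqref{eq:increment} and monotonicity give
\begin{align}
\sum_{v\in V_t}I(W_v;A|W_{V\setminus T_v})
&\le\rho(V_t\cup V(B_t))-\rho(V(B_t))\nonumber\\
&\le r(a_tB_t)-r(B_t).
\end{align}
By \eqref{eq:telescope}, the sum over $t$ is at most $11\,r([5])=11\,I(W_V;A)$.
\end{proof}

\subsection{Amplification}

The \emph{lexicographic product} of patterns $(V,T)$ and $(V',T')$ has positions $V\times V'$ and sets
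\begin{align}
T_{(v,x)}=(S_v\times V')\cup(\{v\}\times T'_x).
\end{align}

\begin{lemma}\label{lem:product}
If the factors have a $b$-code and a $b'$-code, then the product has a $bb'$-code. If they are $\kappa$-limited and $\kappa'$-limited, then the product is $\kappa\kappa'$-limited.
\end{lemma}

\begin{proof}
Use the first code with block length $b'\ell$ and the second with block length $\ell$, and set $f_{(v,x)}=f'_x\circ f_v$. The values at the interfering positions of $(v,x)$ are functions of $f_{S_v}(U)$ and $f'_{S'_x}(f_v(U))$. If $f_v(U)$ were uniform and independent of $f_{S_v}(U)$, the distance in \eqref{eq:code} would be at most $\delta'_\ell$. The actual distance is thus at most $\delta'_\ell+2\delta_{b'\ell}$, which tends to zero.

For the second claim, put $\widehat W_v=W_{\{v\}\times V'}$. The positions outside $T_{(v,x)}$ are those in $(V\setminus T_v)\times V'$ and in $\{v\}\times(V'\setminus T'_x)$. Fix $v$, condition on $\widehat W_{V\setminus T_v}$, and apply \eqref{eq:limited} for the second factor to the blocks of $\widehat W_v$. The terms indexed by $(v,x)$, $x\in V'$, then sum to at most $\kappa'I(\widehat W_v;A|\widehat W_{V\setminus T_v})$. Now sum over $v$ and apply \eqref{eq:limited} for the first factor.
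\end{proof}

\begin{lemma}\label{lem:pattern}
For $k\ge1$, let $n=n_0^{2k}$, $\kappa=(11n_0)^k$ and $b=3000^k$. There is a $\kappa$-limited pattern with $n$ positions and a $b$-code, in which $T_v\ne V$ for all $v$, and each position lies in $T_v$ for at most $\kappa$ values of $v$. Moreover,
\begin{align}\label{eq:ratio}
\frac{n}{\kappa b}\ge1.002^k\ge n^{3\gamma}.
\end{align}
\end{lemma}

\begin{proof}
The pattern on $[n_0^k]$ with $T_i=\{i\}$ has a $1$-code, given by identity maps. It is $n_0^k$-limited, because each term on the left of \eqref{eq:limited} is at most $I(W_V;A)$. Take it as the first factor, and take the $k$-fold product of the pattern in Lemma~\ref{lem:base} as the second. Lemma~\ref{lem:product} gives the values of $b$ and $\kappa$. Since $T_{(i,x)}$ contains only positions with first coordinate $i$, it is not all of $V$, and each position lies in at most $n_0^k\le\kappa$ such sets. Finally, $n/(\kappa b)=(n_0/33000)^k\ge1.002^k$, and $6\gamma\ln n_0<0.0019<\ln1.002$.
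\end{proof}

We fix this pattern $(V,T)$ for the proofs of Theorems~\ref{thm:main} and~\ref{thm:forest}.

\subsection{Storage}

Let $m=n^2$. A \emph{point} is an element $h\in\mathbb Z_m^V$. A \emph{line in direction $j$} is a set of $m$ points that agree outside coordinate $j$. There is one server for each point and one for each line, and $G$ is their incidence graph. Write $W_{h,j}$ for the block shared by the point $h$ and the line through $h$ in direction $j$.

For $v\in V$ and $c\in\mathbb Z_m$, define
\begin{align}
F_{v,c}=\Big\{h:\sum_{j\notin T_v}h_j=c\Big\}.
\end{align}
Message $\theta=(v,c)$ consists of the blocks $W_{h,v}$ with $h\in F_{v,c}$. Since $T_v\ne V$, this partitions the edges into $K=nm=n^3$ messages of length $L=m^{n-1}\ell$. We use two properties of $F_{v,c}$.
\begin{itemize}
\item[(P1)] A line in a direction $j\notin T_v$ meets $F_{v,c}$ in exactly one point.
\item[(P2)] A line in a direction $j\in T_v$ is contained in $F_{v,c}$ or disjoint from it.
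\end{itemize}
The scheme uses (P1), and the classical converse uses (P2).

\subsection{Queries and Encoding}

The query to a point $h$ is a direction $\sigma(h)\in V$. The point returns the state \eqref{eq:state} of its $n$ blocks, and the block $W_{h,\sigma(h)}$ in the clear.

The query to a line in direction $j$ is a coloring of its $m$ points with $n$ colors. For each color, the line returns the sum of $W_{h,j}$ over its points $h$ of that color.

Let $\theta=(v,c)$. The user draws the directions $\sigma(h)$ independently and uniformly. On a line in a direction $j\in T_v$, the colors are independent and uniform. On a line in a direction $j\notin T_v$, let $h$ be the point given by (P1), and give it a uniform color. Every other point $h'$ of the line receives the color of $h$ if $\sigma(h')=j$. Otherwise, it receives one of the remaining $n-1$ colors, independently and uniformly.

The events $\sigma(h')=j$ are independent and have probability $1/n$. Hence the colors on this line are also independent and uniform. Every server thus receives a uniform query, whatever $\theta$ is, and full privacy holds.

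\subsection{Decoding}

Let $h\in F_{v,c}$ and $j\notin T_v$. The line through $h$ in direction $j$ has returned
\begin{align}
W_{h,j}+\sum_{h'\ne h:\ \sigma(h')=j}W_{h',j},
\end{align}
where $h'$ ranges over that line. Each of these points $h'$ has sent $W_{h',j}$ in the clear, so the user obtains $W_{h,j}$. The user now knows all blocks of $h$ outside $T_v$, and recovers $W_{h,v}$ by Lemma~\ref{lem:phase}. The error probability for the whole message is at most $2m^{n-1}\delta_\ell$, which tends to zero.

The $m^n$ points send $(b+1)\ell$ qubits each, and the $nm^{n-1}$ lines send $n\ell$ each. Since $m=n^2$, we have $D=(b+2)m^n\ell$, and therefore
\begin{align}\label{eq:ach}
C_{\rm Q}\ge\frac1{m(b+2)}.
\end{align}

\section{Illustrative Example}\label{sec:example}

To show how the queries work, take the small pattern $V=\{1,2\}$, $T_v=\{v\}$, with $f_1$ and $f_2$ equal to the identity. Then $m=4$. The point $(x,y)$ shares a block $\alpha_{xy}$ with row $y$ and a block $\beta_{xy}$ with column $x$. Suppose that the user wants message $(1,0)$, which is $(\alpha_{00},\alpha_{10},\alpha_{20},\alpha_{30})$. Table~\ref{tab:example} shows one outcome of the queries in column $x$.

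\begin{table}[h]
\centering
\caption{Classical parts of the answers in column $x$.}
\label{tab:example}
\begin{tabular}{|c|c|c|}
\hline
Server & Query & Answer\\
\hline
$(x,0)$ & $\sigma=1$ & $\alpha_{x0}$\\
$(x,1)$ & $\sigma=2$ & $\beta_{x1}$\\
$(x,2)$ & $\sigma=1$ & $\alpha_{x2}$\\
$(x,3)$ & $\sigma=2$ & $\beta_{x3}$\\
\hline
column $x$ & colors $(1,1,2,1)$ & $\beta_{x0}+\beta_{x1}+\beta_{x3},\ \ \beta_{x2}$\\
\hline
\end{tabular}
\end{table}

The user computes $\beta_{x0}$ without using the first row of the table, and then obtains $\alpha_{x0}$ from the state sent by $(x,0)$. The column sees only a uniform coloring.

There is no quantum gain in this example. When the maps $f_j$ are linear, \eqref{eq:state} is the Hadamard transform of a classical string, here $\alpha_{xy}+\beta_{xy}$. The gain requires nonlinear maps such as those of Lemma~\ref{lem:base}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:converse}

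It remains to bound $C_{\rm C}$. Consider any classical scheme for the storage of Section~\ref{sec:scheme} with error probability at most $\epsilon$. Append the common randomness of the servers to $Q$ and to each $Q_s$, which preserves \eqref{eq:privacy}. For a point $h$, define
\begin{align}\label{eq:J}
J_{h,v}=I(W_{h,v};A_h|W_{h,V\setminus T_v},Q_h).
\end{align}
By privacy, $J_{h,v}$ does not depend on the desired message. Applying \eqref{eq:limited} for each value of $Q_h$ gives
\begin{align}\label{eq:pointbound}
\sum_{v\in V}J_{h,v}\le\kappa H(A_h|Q_h)\le\kappa D_h.
\end{align}

Let $\theta=(v,c)$ and $F=F_{v,c}$. Let $Y$ consist of all blocks except the $W_{h,j}$ with $h\in F$ and $j\in T_v$. The excluded blocks contain $W_\theta$. By (P2), they are stored only at the points of $F$ and at the set $\Lambda_\theta$ of lines that lie in $F$ and have a direction in $T_v$. All other answers are functions of $(Y,Q)$. By Fano's inequality,
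\begin{align}
(1-\epsilon)L-1&\le I(W_\theta;A_F,A_{\Lambda_\theta}|Y,Q)\nonumber\\
&\le I(W_\theta;A_F|Y,Q)+\sum_{s\in\Lambda_\theta}D_s\nonumber\\
&=\sum_{h\in F}J_{h,v}+\sum_{s\in\Lambda_\theta}D_s.\label{eq:cut}
\end{align}
The equality holds because distinct points store disjoint sets of blocks, so the pairs $(W_{h,V},A_h)$ are independent given $Q$.

Sum \eqref{eq:cut} over all $K$ messages. Each $J_{h,v}$ appears once. A line in direction $j$ appears once for each $v$ with $j\in T_v$, hence at most $\kappa$ times. With \eqref{eq:pointbound}, we obtain
\begin{align}\label{eq:total}
K\big((1-\epsilon)L-1\big)\le\kappa\sum_sD_s.
\end{align}
Under full privacy $D=\sum_sD_s$, so $C_{\rm C}\le\kappa/K=\kappa/(nm)$. Combining this with \eqref{eq:ach}, \eqref{eq:ratio} and $K=n^3$ gives
\begin{align}
\frac{C_{\rm Q}}{C_{\rm C}}\ge\frac{n}{\kappa(b+2)}\ge\frac n{2\kappa b}\ge\frac12K^\gamma.
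\end{align}
Every $k\ge1$ gives such a system. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:forest}}\label{sec:forest}

Take $n$ stars with centers $h\in[n]$ and leaves $(h,j)$, $j\in V$. The message $W_{h,j}$ is stored at $h$ and at $(h,j)$. Thus, $K=n^2$ and $L=\ell$. Every center has privacy set $[K]$. The privacy set of the leaf $(h,j)$ contains all messages except those $(h,v)$ with $j\notin T_v$. It contains $(h,j)$ and omits at most $n$ messages.

\emph{Achievability:} Every center always sends the state \eqref{eq:state} of its $n$ messages. If $\theta=(h,v)$, the leaves $(h,j)$ with $j\notin T_v$ are asked for their messages, and all other leaves are asked for nothing. A leaf therefore receives the empty query for every $\theta$ in its privacy set. The user decodes by Lemma~\ref{lem:phase}. The download is at most $(nb+n)\ell$, so $C_{\rm Q}\ge1/(n(b+1))$.

\emph{Converse:} For a classical scheme, define $J_{h,v}$ by \eqref{eq:J}. Then \eqref{eq:pointbound} holds at every center. For $\theta=(h,v)$, condition on all messages except the $W_{h,j}$ with $j\in T_v$. The leaves that store these messages have $\theta$ in their privacy sets. As in \eqref{eq:cut},
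\begin{align}
(1-\epsilon)L-1\le J_{h,v}+\sum_{j\in T_v}D_{(h,j)}.
\end{align}
Summing over $\theta$ gives \eqref{eq:total} again. Every privacy set contains a fraction at least $1-1/n$ of the messages, so $D\ge(1-1/n)\sum_sD_s$. Hence $C_{\rm C}\le\kappa/(n(n-1))$, and
\begin{align}
\frac{C_{\rm Q}}{C_{\rm C}}\ge\frac{n-1}{\kappa(b+1)}\ge\frac n{2\kappa b}\ge\frac12K^\gamma
\end{align}
by \eqref{eq:ratio}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:bounded}}\label{sec:bounded}

In this section $u$ and $v$ denote servers. Take quantum schemes whose rates tend to $C_{\rm Q}$, and pass to a subsequence along which $2D_v/L$ converges to a limit $d_v$ for every $v$. Then $\sum_vd_v=2/C_{\rm Q}$. We derive constraints on the $d_v$, and use them to build a classical scheme with download at most $12L\sum_vd_v$.

\subsection{Constraints on Quantum Schemes}

We claim that any distinct neighbors $u_1,\ldots,u_t$ of $v$ satisfy
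\begin{align}\label{eq:neighbors}
d_v\ge\sum_{i=1}^t\Big(1-\sum_{j\le i}d_{u_j}\Big).
\end{align}
This is a quantum version of a bound in \cite{sadeh}, and the proof follows that of information causality \cite{ic}.

Let $e_i=\{v,u_i\}$, and let $Y_i$ consist of all messages except $W_{e_1},\ldots,W_{e_i}$. Let $\mathcal E$ denote the shares of all servers other than $v$, before those servers act. Put $J_i=I(W_{e_i};A_v\mathcal E|Y_i,Q_v)$. By privacy, $J_i$ does not depend on $\theta$.

Take $\theta=e_i$ and condition on $(Y_i,Q)$. Discarding a system of $q$ qubits lowers a mutual information by at most $2q$. After $A_{u_1},\ldots,A_{u_i}$ are discarded, the remaining answers can be produced from $A_v\mathcal E$ by a channel determined by $(Y_i,Q)$. The state of $A_v\mathcal E$ depends on $Q$ only through $Q_v$. Fano's inequality and data processing therefore give
\begin{align}\label{eq:qcut}
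(1-\epsilon)L-1\le J_i+2\sum_{j\le i}D_{u_j}.
\end{align}
The system $\mathcal E$ is independent of the messages and queries, so the chain rule gives
\begin{align}
\sum_{i=1}^tJ_i=I(W_{e_1},\ldots,W_{e_t};A_v|\mathcal E,Y_t,Q_v)\le2D_v.
\end{align}
Summing \eqref{eq:qcut} over $i$ and taking the limit proves \eqref{eq:neighbors}.

Call $v$ \emph{heavy} if $d_v\ge\frac12$, and \emph{light} otherwise. By \eqref{eq:neighbors} with $t=1$, every edge has a heavy endpoint. For heavy $v$, put $t_v=\lfloor2d_v\rfloor+2$, so that $3\le t_v\le6d_v$. Fewer than $t_v$ neighbors $u$ of $v$ have $d_u<1/t_v$. Otherwise, \eqref{eq:neighbors} would give $d_v\ge(t_v-1)/2>d_v$.

\subsection{A Classical Scheme}

The scheme combines random grouping at a center, as in \cite{sadeh}, with the cancellation of random coefficients in \cite{raviv}. View the messages as vectors over $\F_4$. Each heavy $v$ always sends in the clear the messages that it shares with neighbors $u$ having $d_u<1/t_v$. Delete these edges. Put $p_u=d_u$ for light $u$, and $p_u=1$ for heavy $u$. Every remaining neighbor $u$ of a heavy $v$ now has $p_ut_v\ge1$.

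We first specify the law of each query. All requested sums have independent, uniform, nonzero coefficients.
\begin{itemize}
\item A light $u$ is \emph{active} with probability $p_u$. If active, it returns one sum of all its remaining messages. Otherwise, it returns nothing.
\item A heavy $v$ is always active and returns $t_v$ sums. Independently for each neighbor $u$, the message $W_{\{u,v\}}$ is included in a uniformly chosen set of these sums. The size of this set is $\lfloor p_ut_v\rfloor$ or $\lceil p_ut_v\rceil$, with mean $p_ut_v$. Thus, the message is in at least one sum, and it is in any given sum with probability $p_u$.
\end{itemize}
Including the clear messages, a heavy $v$ sends at most $2t_vL\le12d_vL$ bits. A light $u$ sends $d_uL$ bits on average.

We now couple the queries without changing their individual laws, which ensures privacy. If $\theta$ is a deleted edge, any coupling works. Otherwise, let $\theta=\{u,v\}$ with $v$ heavy. Draw the supports of the sums of $v$, and \emph{select} the first sum that contains $W_\theta$. This choice is independent of the placement of the other messages of $v$. Declare a neighbor $u'\ne u$ of $v$ active exactly when $W_{\{u',v\}}$ is in the selected sum. Draw the activity of all remaining servers, including $u$, independently. Then each server $u'$ is active with probability $p_{u'}$, independently of the others.

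For every other heavy server, draw its supports conditioned on its first sum containing exactly its edges to active neighbors, and select that sum. This set of edges has the same law as the support of the first sum, so the law of the query is unchanged. Also select the sum of each active light server.

An edge other than $\theta$ now occurs in two selected sums if both its endpoints are active, and in none otherwise. Give its two occurrences the same coefficient. The edge $\theta$ occurs once or twice. If it occurs twice, let its two coefficients differ by a fixed factor in $\F_4\setminus\{0,1\}$. Each server still sees independent, uniform, nonzero coefficients. In characteristic $2$, the selected sums add up to a known nonzero multiple of $W_\theta$, so the user decodes without error. Therefore,
\begin{align}
\frac1{C_{\rm C}}\le12\sum_vd_v=\frac{24}{C_{\rm Q}},
\end{align}
which proves the theorem. \hfill$\blacksquare$

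\end{document}
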